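# Line graph walks and recovery thresholds for edge-attributed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study edge-attributed blockmodels with bounded average degree and boundedly many blocks of linear size. The attributes depend on the endpoints only through their blocks, but may be high-dimensional and arbitrarily dependent across edges. We show that any edge similarity of bounded operator norm, interleaved with the line graph, weakly recovers the blocks in polynomial time once it satisfies a Kesten–Stigum condition. For balanced edge latent positions, we prove a matching low-degree converse with no assumption on the joint law of positions and attributes. The threshold is then determined by how well the positions can be list-decoded from the attributes *without the network*. For Gaussian edge covariates of linear dimension, whose means have unknown orientation, we find explicit thresholds when expected degrees are equal and a nondegeneracy condition holds. With two equal blocks and small additive means, the threshold is information-theoretic. When the means record only whether the endpoints agree, the threshold is nonlinear, and exhaustive search can succeed where low-degree statistics fail.

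## 1. Introduction

Much of the data in a network sits on its edges: the text of a message, the record of a transaction, the measurements along a fiber tract. Such attributes are rarely independent draws from known laws. They share unknown parameters, and any representation learned from them makes each edge depend on all the others. When can attributes of this kind reveal communities that the graph alone does not, and how should the two sources be combined?

Lubberts, Athreya, Park and Priebe [1] proposed the line graph as the setting for this problem, since it turns edge attributes into vertex attributes. They estimate edge latent positions in a dense blockmodel through a projection built from the true memberships, and show by simulation that adding covariates improves clustering. They ask for guarantees that do not use the memberships, and for the right relative weight of graph and covariates. We address these questions with a different line graph estimator, at bounded degree, where the graph alone may be useless.

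For unattributed graphs, efficient recovery is possible above the Kesten–Stigum threshold [2, 3, 4]. There are analogues for conditionally independent edge labels [5, 6, 7] and for non-uniform hypergraphs [8]. Sharp thresholds are also known for two blocks with Gaussian *vertex* covariates [9, 10, 11], where there is no computational gap. A gap does occur for multilayer graphs with unknown layer signs [12]. These results treat particular models, and use conditional independence of the observations.

Our starting point is to condition on everything that the edges carry, including the blocks of their endpoints. What remains random is which edges meet, that is, the line graph. This randomness is enough to prove a Kesten–Stigum theorem, so the attributes can be treated as deterministic.

The same viewpoint gives a converse. One might expect a method that alternates between learning the attribute model and learning the communities to succeed earlier than one that treats them in turn. For balanced edge latent positions, we show that low-degree statistics gain nothing of this kind, even when they may compute arbitrary functions of the attributes. To our knowledge, neither direction was previously known for general dependent attributes.

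We use several existing ideas. Self-avoiding walks entered this subject in [2, 3], and Hopkins and Steurer [13] combined them with color coding [14] and low-degree bounds. Our notion of degree is coordinate degree, as in Kunisky [15]. The link between degree $D$ and overlap events of probability $e^{-D}$, together with conditioning on a good event, appears in [16]. Our averaging of posterior samples is a form of Maurey's empirical method.

### 1.1. Structure and overview

Section 2 gives the recovery theorem for a deterministic similarity (Theorem 2.2). Section 3 gives the list-decoding characterization (Theorem 3.3). Section 4 computes the thresholds for Gaussian covariates (Theorems 4.1 and 4.2), and Section 5 discusses their limits. Proofs are in the supplement. Apart from Corollary 1, our lower bounds concern low-degree statistics, not all algorithms.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and identify $G\otimes G'$ with the map $Y\mapsto GYG'^T$. Positive constants $c,\kappa$ may change from line to line and depend only on fixed parameters.

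Fix $K\ge2$. The vertex set $[n]$ is divided into $k\ge2$ blocks $V_a$ of sizes $n_a=\pi_an\ge n/K$. Each of the $m$ edges $e$ has two *half-edges* $e1,e2$. We assume $N:=2m\le Kn$.

**Definition 1.1.** In an *attributed blockmodel*, the half-edge labels $a_h\in[k]$ and the attributes $X$ have an arbitrary joint law. Independently, the partition is uniform among those with the given sizes. Given all of these, the endpoints $v_h$ are independent, with $v_h$ uniform on $V_{a_h}$. We observe $(X,v)$.

The graph is simple with probability at least $c$. Conditioned on being simple, it is the usual stochastic blockmodel given the numbers of edges between blocks. The *half-edge line graph* has adjacency matrix $A_{hg}=\mathbf 1\{v_h=v_g\}$ for $h\ne g$. Summing over the half-edges of two edges gives the ordinary line graph. We put $\bar A_{hg}=A_{hg}-1/n$ for $h\neq g$, and $\bar A_{hh}=0$.

Let $r=k-1$, and choose $\psi:[k]\to\mathbb R^r$ with mean zero and identity covariance under $\pi$. Then
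$$1+\psi(a)^T\psi(b)=\mathbf 1\{a=b\}/\pi_a. \tag{1}$$
Put $\sigma_i=\psi(a)$ for $i\in V_a$, and $\tau_h=\psi(a_h)$. Let $\tau$ be the $N\times r$ matrix with rows $\tau_h^T$. For two equal blocks, these variables are signs.

**Definition 1.2.** For $s\in\{\pm1\}^n$, let $y(s)=n^{-1}\sum_is_i\sigma_i$ and $\operatorname{ov}(s)=\|y(s)\|$. *Weak recovery is possible in polynomial time* if, for every $\beta>0$, there are $\delta>0$ and a randomized polynomial-time algorithm with $\mathbb P(\operatorname{ov}(s)<\delta)\le\beta$ for large $n$.

Thus $\operatorname{ov}(s)^2$ is the between-block variance of $s$. Since $\beta$ is arbitrary, weak recovery survives conditioning on a simple graph.

## 2. Walks on the line graph

**Definition 2.1.** A *similarity* is a symmetric $Nr\times Nr$ matrix $C$ with $r\times r$ blocks $C_{hg}$, where $C_{hh}=0$. Its *signal* and *noise* are the symmetric $r^2\times r^2$ matrices
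$$\mathcal S=\frac1n\sum_{h,g}C_{hg}\otimes\tau_h\tau_g^T,\qquad \mathcal N=\frac1n\sum_h\mathcal N_h,\quad\text{where }\ \mathcal N_h=\sum_gC_{hg}\otimes C_{hg}.$$

One should think of $C_{hg}$ as a prediction of $\tau_h\tau_g^T$ from the attributes. For $i,j\le r$, let $C^{ij}$ be the $N\times N$ matrix formed by the $(i,j)$ entries of the blocks. Then $\mathcal S$ has blocks $\mathcal S^{ij}=\tau^TC^{ij}\tau/n$.

**Theorem 2.2.** *Fix $K$ and $\varepsilon,\beta>0$. There are $\delta>0$ and a randomized polynomial-time algorithm with input $(C,v)$ such that the following holds for large $n$. For every fixed choice of labels and every fixed similarity with*
$$\|C\|\le K,\qquad \|\mathcal S\|^2\ge\|\mathcal N\|+\varepsilon, \tag{2}$$
*the output satisfies $\operatorname{ov}(s)\ge\delta$ with probability at least $1-\beta$.*

For two blocks, the second condition is $(\tau^TC\tau)^2\ge n\|C\|_F^2+\varepsilon n^2$. By conditioning, $C$ may be any function of the attributes, including one fitted to those same attributes under a misspecified model.

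**Remark 1.** Suppose the label pairs are independent and identically distributed, with symmetric $T=\mathbb E\tau_{e1}\tau_{e2}^T$, and $2m/n\to d$. Let $C$ join the two halves of each edge with weight $T$. Then $\mathcal S$ and $\mathcal N$ tend to $d\,T\otimes T$, and (2) becomes the classical condition $d\|T\|^2>1$. The proof never uses the pairing of half-edges, so it also applies to hypergraphs.

**Remark 2.** The norm bound cannot be dropped. Take two equal blocks and independent uniform labels. Let $C_{hg}=\tau_h\tau_g$ on a set of $2\sqrt n$ half-edges, and zero elsewhere. Then $\mathcal S,\mathcal N\to4$, although the data reveal only $O(\sqrt n)$ memberships.

### 2.1. The walk matrix

We alternate steps in the similarity with steps in the centered line graph:
$$P_{hg}=\sum_{\substack{h_1=h,\ h_{2\ell}=g\\ h_1,\dots,h_{2\ell}\text{ distinct}}}C_{h_1h_2}\bar A_{h_2h_3}C_{h_3h_4}\cdots\bar A_{h_{2\ell-2}h_{2\ell-1}}C_{h_{2\ell-1}h_{2\ell}}.$$
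The signal in $P$ is $Z=n^{-1}\sum_{h,g}P_{hg}\otimes\tau_h\tau_g^T$. Its variance is governed by the symmetric matrix $\mathcal V$ with blocks
$$\mathcal V_{ab}=\sqrt{\omega_a\omega_b}\sum_{a_h=a,\ a_g=b}C_{hg}\otimes C_{hg},\qquad \omega_a=\frac{n_a-1}{n_a^2}.$$

**Proposition 1.** *Fix $\rho\in(0,1)$ and let $\ell=\lceil2\log n/\log(1/\rho)\rceil$. Suppose $\|C\|\le K$, $\|\mathcal S\|\le\mu$ and $\|\mathcal V\|\le\rho\mu^2$, with $\mu$ in a fixed compact subset of $(0,\infty)$. Then, uniformly,*
$$\mathbb E\|Z-\mathcal S^\ell\|_F^2=o(\mu^{2\ell}),\qquad \mathbb E\|P\|_F^2\le\kappa\mu^{2\ell}.$$

To replace $\mathcal V$ by $\mathcal N$, define the *imbalance* $\iota=n^{-1}\|\sum_h\mathcal N_h\otimes\tau_h\|_F$. If it is large, the observable matrices $\mathcal N_h$ already correlate with the labels. Otherwise we use the following.

**Proposition 2.** *Given $K,\varepsilon$, there is $\iota_0>0$ such that $\|C\|\le K$ and $\iota\le\iota_0$ imply $\|\mathcal V\|\le\|\mathcal N\|+\varepsilon/2$ for large $n$.*

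### 2.2. Computational considerations

Color the half-edges independently and uniformly with $2\ell$ colors. For $I\subseteq[2\ell]$, let $C_I$ retain the rows and columns of $C$ with colors in $I$. By inclusion–exclusion, the sum over walks that use every color is
$$P^{\rm col}=\sum_{I\subseteq[2\ell]}(-1)^{|I|}\big(C_I(\bar A\otimes I_r)\big)^{\ell-1}C_I. \tag{3}$$
This has polynomially many terms. The algorithm has three steps.

1. Average polynomially many independent copies of $(2\ell)^{2\ell}P^{\rm col}/(2\ell)!$ to obtain $\hat P$.
2. Form a matrix $M$ with $N$ rows by placing side by side the matrices $\hat P^{ij}/\|\hat P\|_F$ (zero if $\hat P=0$) and the $r^4$ columns given by the entries of $\mathcal N_h/\sqrt n$. Put $x=\sqrt n\,M\mathbf g$, with $\mathbf g$ standard Gaussian.
3. Sum $x_h$ over the half-edges at each vertex. Truncate the sums to $[-\Lambda,\Lambda]$ for a large constant $\Lambda$, and divide by $\Lambda$. Output independent signs with these means.

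## 3. Edge latent positions and arbitrary attributes

We now give each edge its own block matrix, which serves as its latent position.

**Definition 3.1.** Let $\mathcal L$ be the convex set of $r\times r$ matrices $\eta$ with $1+\psi(a)^T\eta\psi(b)\ge0$ for all $a,b$. In a *balanced edge latent position model*, the positions $\eta=(\eta_e)\in\mathcal L^m$ and the attributes $X$ have an arbitrary joint law. Given them, the label pairs are independent, with
$$\mathbb P(a_{e1}=a,\ a_{e2}=b\mid\eta,X)=\pi_a\pi_b\big(1+\psi(a)^T\eta_e\psi(b)\big).$$

Balance means that a position describes the relation between the endpoints, and says nothing about either endpoint alone. For example, in a symmetric blockmodel, $X$ may be any random function of the set of within-block edges. Since $\eta_e=\mathbb E[\tau_{e1}\tau_{e2}^T\mid\eta]$, we have $\|\eta_e\|\le1$.

For $w\in\mathcal L^m$, define its *overlap* with $\eta$ and its *score* by
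$$\mathcal O(w,\eta)=\frac1n\sum_e\big(w_e\otimes\eta_e+w_e^T\otimes\eta_e^T\big),\qquad \operatorname{sc}(w)=2\|\mathcal O(w,\eta)\|-\|\mathcal O(w,w)\|.$$
For two blocks, the score is an explained sum of squares:
$$\operatorname{sc}(w)=\tfrac2n\big(\|\eta\|^2-\min_\pm\|\eta\pm w\|^2\big).$$
A *list* is a finite set $\mathcal W\subset\mathcal L^m$ computed from $X$ and independent randomness, without the endpoints. Its score is the largest score of a member. Lists are needed because the attributes alone may leave something undetermined, such as which kinds of edge are assortative.

For lower bounds, divide the data into a global part $X_0$ and one *record* per edge. Let $\mathbb Q$ be a null law under which $X_0$ keeps its distribution, while the records are independent of each other and of $X_0$. A statistic has *degree* at most $D$ if it is a sum of functions in $L^2(\mathbb Q)$, each depending on $X_0$ and at most $D$ records.

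**Definition 3.2.** *Degree $D$ fails on an event $\mathcal E$* if all statistics $f,f_{ij}$ of degree at most $D$ satisfy
$$|\mathbb E f\mathbf 1_{\mathcal E}|\le\kappa(\mathbb E_{\mathbb Q}f^2)^{1/2},\qquad \Big|\mathbb E\,\mathbf 1_{\mathcal E}\sum_{i,j\le n}f_{ij}\,\sigma_i^T\sigma_j\Big|\le\kappa\sqrt n\,\Big(\sum_{i,j}\mathbb E_{\mathbb Q}f_{ij}^2\Big)^{1/2}. \tag{4}$$

If $\mathbb P(\mathcal E)$ is bounded below, the first inequality rules out a statistic whose two standard deviations are negligible compared with the difference of its means. The second bounds the correlation with the membership matrix by $O(n^{-1/2})$. As in [13], the estimator is normalized under the null.

In this section $X_0=X$, the record of an edge is its pair of endpoints, and the endpoints are uniform on $[n]$ under $\mathbb Q$. A statistic may therefore depend on the attributes in any way.

**Theorem 3.3.** *Fix $K$ and $\varepsilon,\beta\in(0,1)$. There are $c,\kappa,\delta>0$ such that, for large $n$, every balanced edge latent position model has the following properties.*

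*(a) Given a list with $|\mathcal W|\le e^{cn}$, an algorithm running in time $|\mathcal W|n^{\kappa}$ outputs $s$ with*
$$\mathbb P\big(\operatorname{sc}(\mathcal W)\ge1+\varepsilon,\ \operatorname{ov}(s)<\delta\big)\le\beta.$$

*(b) For every $1\le D\le cn$, there is a list $\mathcal W_D$ of size at most $e^{\kappa D}$ such that degree $D$ fails on an event of probability at least*
$$\mathbb P\big(\operatorname{sc}(\mathcal W_D)<1-\varepsilon\big)-e^{-D}.$$
*Each member of $\mathcal W_D$ is an average of boundedly many samples from the law of $\eta$ given $X$.*

The two parts have the same critical score, $1$. They also match at every scale $\log n\le D\le cn$, under the usual correspondence between degree $D$ and time $e^{\Theta(D)}$. The time in (a) excludes the cost of producing the list, which is a problem about the attributes alone.

## 4. High-dimensional edge covariates

In this section $\pi$ is fixed, and $X$ is an $m\times p$ matrix with rows $x_e^T$. We assume $2m/n\to d$ and $m/p\to\alpha$, with $d,\alpha\in(0,\infty)$.

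### 4.1. General covariate means

Let the label pairs be independent, with a fixed symmetric law whose marginals are $\pi$. All blocks then have the same expected degree. Let $\phi:[k]^2\to\mathbb R^{r'}$ be fixed and symmetric, with $\phi_e=\phi(a_{e1},a_{e2})$ centered. Set
$$x_e=U\phi_e+z_e,$$
where the $z_e$ are independent $N(0,I_p)$ vectors and $U$ is an independent Haar $p\times r'$ matrix with orthonormal columns. The model parameters are known, but $U$ is not. Define
$$T=\mathbb E\tau_{e1}\tau_{e2}^T,\qquad \Sigma=\mathbb E\phi_e\phi_e^T,\qquad H=\mathbb E\tau_{e1}\phi_e^T,\qquad H_j=H\Sigma^{j-1}H^T,$$
$$\mathcal K_J=d\,T\otimes T+2d\sum_{j=1}^J\alpha^jH_j\otimes H_j,\qquad \chi=\sup_J\lambda_{\max}(\mathcal K_J).$$
Here there is no global part, and a record consists of an edge's endpoints and covariate. Under $\mathbb Q$, the endpoints are uniform and the covariate is independent noise.

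**Theorem 4.1.** *(a) If $\chi>1$, weak recovery is possible in polynomial time.*

*(b) If $\chi<1$ and $\alpha\|\Sigma\|^2<1$, then degree $cn$ fails on the whole probability space, for some $c>0$.*

*If $H$ does not vanish on the top eigenspace of $\Sigma$, the second condition in (b) follows from the first.*

The similarity that attains this threshold specifies how to weigh the two sources. Let $W=XX^T/p$. Let $Q_0=1$, $Q_1=x-1$ and $Q_{j+1}=(x-1-\alpha)Q_j-\alpha Q_{j-1}$ be the monic orthogonal polynomials of the Marchenko–Pastur law. For distinct half-edges $h\in e$ and $g\in f$, take
$$C_{hg}=T\quad(e=f),\qquad C_{hg}=\sum_{j=1}^JQ_j(W)_{ef}\,H_j\quad(e\ne f). \tag{5}$$

**Corollary 1.** *Take two equal blocks, $T=\lambda\in(-1,1)$ and $\phi_e=\sqrt\theta(\tau_{e1}+\tau_{e2})$ with $\theta>0$. Put $\gamma=4\alpha\theta^2(1+\lambda)^2$. Then*
$$\chi=d\lambda^2+\frac{d(1+\lambda)^2}{2}\,\frac{\gamma}{1-\gamma}$$
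*if $\gamma<1$, and $\chi=\infty$ otherwise. If $\theta\le1/8$ and $\chi<1$, every estimator has $\operatorname{ov}(s)\to0$ in probability.*

The graph alone requires $d\lambda^2>1$, and principal components of the covariates require $\gamma>1$. The combination can succeed when both conditions fail.

### 4.2. Covariates that record only agreement

Take two equal blocks and independent positions $\eta_e\in\{\pm1\}$ with mean $\lambda\in(-1,1)$. Thus $\eta_e$ tells whether the endpoints share a block. For $\theta>0$, let
$$x_e=\sqrt\theta\,\eta_eu+z_e,\qquad u\sim N(0,I_p/p)\text{ unknown}.$$
Define $F_\lambda(t)=\mathbb E\big[\mathbb E[\eta_1\mid\sqrt t\,\eta_1+z]^2\big]$, where $z\sim N(0,1)$. Degree is understood as in Section 3, so the covariates may be processed without restriction.

**Theorem 4.2.** *Let*
$$\Upsilon=d\,F_\lambda\!\Big(\frac{\alpha\theta^2}{d+\alpha\theta}\Big).$$

*(a) If $\Upsilon>1$, weak recovery is possible in polynomial time.*

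*(b) If $\Upsilon<1$, every degree $D=o(n)$ fails on an event of probability $1-o(1)$.*

*(c) If $\lambda=0$ and $\alpha\theta^2\le1$, then $\Upsilon<1$ for every $d$. Nevertheless, for $d\ge d_0(\alpha,\theta)$, exhaustive search attains $\operatorname{ov}(s)\ge1/2$ with probability $1-o(1)$.*

As $\alpha\to\infty$, the direction $u$ is effectively known, and we recover the labeled blockmodel threshold $dF_\lambda(\theta)=1$ of [5].

## 5. Discussion

Once the attributes and labels are held fixed, the random incidence of edges alone produces a Kesten–Stigum threshold. For balanced positions, the low-degree threshold is set by unsupervised learning on the attributes. Theorem 4.2(c) shows that this is a computational effect: the network contains information about the attribute model that low-degree statistics cannot use.

Several questions remain. We have no general converse for unbalanced attributes. The Gaussian case with $\chi<1$ and $\alpha\|\Sigma\|^2\ge1$ is not covered by Theorem 4.1, and Theorem 4.2 shows that nonlinear effects enter there. We also do not determine the best attainable overlap. Finally, color coding has a large polynomial cost, and an eigenvector method with the same guarantee would be more practical.

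## References

1. Z. Lubberts, A. Athreya, Y. Park and C. E. Priebe. Random line graphs and edge-attributed network inference. arXiv:2103.14726.
2. L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
3. E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
4. E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.
5. S. Heimlicher, M. Lelarge and L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910.
6. M. Lelarge, L. Massoulié and J. Xu. Reconstruction in the labelled stochastic block model. *IEEE Trans. Netw. Sci. Eng.*, 2015.
7. L. Stephan and L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.*, 2022.
8. M. Fernandez V, L. Stephan and Y. Zhu. Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.
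9. Y. Deshpande, S. Sen, A. Montanari and E. Mossel. Contextual stochastic block models. *NeurIPS*, 2018.
10. C. Lu and S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. arXiv:2011.09841.
11. S. Gong, D. Huang and Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
12. J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.*, 2024.
13. S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
14. N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.
15. D. Kunisky. Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155.
16. A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.
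17. J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
18. F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*, 2011.
19. L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
20. A. Fletcher and S. Rangan. Iterative reconstruction of rank-one matrices in noise. *Inf. Inference*, 2018.
21. A. Montanari and R. Venkataramanan. Estimation of low-rank matrices via approximate message passing. *Ann. Statist.*, 2021.
22. Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the two-groups stochastic block model. arXiv:1507.08685.
23. D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory*, 2011.

---

# Supplement: proofs

## A. Proofs for Section 2

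**Result 1** ([17, Theorem 6]). *Place an $N\times N$ matrix $G_e$ on each edge of a connected directed multigraph, with loops allowed. Let $L$ be the number of leaves of the tree obtained by contracting its two-edge-connected components. Sum the product of the corresponding matrix entries over all assignments of indices in $[N]$ to the vertices. This sum has modulus at most $N^{\max(L,2)/2}\prod_e\|G_e\|$.*

### Proof of Proposition 1

Let $\zeta_h=\mathbf 1_{\{v_h\}}-\mathbf 1_{V_{a_h}}/n_{a_h}\in\mathbb R^n$. These vectors are independent and centered. The covariance of $\zeta_h$ is $\Pi_{a_h}/n_{a_h}$, where the $\Pi_a$ are mutually orthogonal projections of ranks $n_a-1$. By (1),
$$\bar A_{hg}=\tau_h^T\tau_g/n+\zeta_h^T\zeta_g\qquad(h\ne g). \tag{S1}$$

**Step 1: diagrams.** Both $\mathbb E\|Z\|_F^2$ and $\mathbb E\|P\|_F^2$ are sums over two sequences $(h_t),(h'_t)$, each without repetitions. Draw them as two rows of $2\ell$ *slots*. Slots $2t-1,2t$ are joined by a *bond*, which carries $C$. Slots $2t,2t+1$ are joined by a *link*, which carries $\bar A$. Expand each link by (S1) into a *mean link* or a *noise link*.

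The expectation vanishes unless the same half-edges occupy the noise slots of both rows. In that case there is a unique bijection between those slots that preserves half-edges. Call these slots *matched*, and the slots of mean links *free*. The four end slots are treated as follows.

- For $Z$ they are free, and carry the factors $\tau_{h_1}^T\tau_{h_1'}/n$ and $\tau_{h_{2\ell}}^T\tau_{h_{2\ell}'}/n$.
- For $P$ the two first slots are matched to each other, as are the two last slots.

A *node* is a free slot or a matched pair. The noise links form disjoint *circuits* on the nodes, alternating between the rows. By independence, the expectation factors over circuits. A circuit through $2j$ nodes contributes the trace of a product of covariances, namely
$$\sum_a\frac{n_a-1}{n_a^{2j}}\,\mathbf 1\{\text{all its half-edges have label }a\}. \tag{S2}$$
Call it *short* if $j=1$ and *long* otherwise.

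Having taken the expectation, remove the distinctness constraint in each row by the identity
$$\mathbf 1\{h\text{ is injective}\}=\sum_{\varpi\in S_{2\ell}}\operatorname{sgn}(\varpi)\,\mathbf 1\{h\circ\varpi=h\}.$$
A *diagram* consists of the link types, the bijection and the two permutations. Its *value* is the resulting signed sum, which is now subject only to equality constraints.

Regard the $2\ell$ bonds as edges between nodes. Free nodes have degree one and matched nodes have degree two. Glue nodes together along the cycles of the two permutations. Call the resulting connected components *clusters*, and measure their size by the number of nodes before gluing.

A cluster of size two is either a *single bond* between free nodes or a *double bond* between matched nodes. If its two nodes are glued, the value vanishes because $C_{hh}=0$, and we discard the diagram. Clusters of size at least three are *irregular*. Let $u$ be their total size, and define the *defect*
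$$\mathfrak d=u+6\sum_{\text{circuits}}(j-1).$$

**Step 2: the value of a diagram.** Let $b$ be the number of double bonds. Put $n_*=1$ for $Z$ and $n_*=n$ for $P$. We claim that
$$|\text{value}|\le\kappa^{\mathfrak d+1}\,n_*\,n^{-\mathfrak d/6}\rho^{b}\mu^{2\ell}. \tag{S3}$$

Distribute the powers of $n$ in (S1), (S2) and the end factors by giving $n^{-1/2}$ to every node. Each circuit leaves a further factor $n^{-(j-1)}$. In the case of $P$, the two end nodes had no factor to begin with, which accounts for $n_*$.

A *run* is a maximal chain of single bonds joined by mean links, or of double bonds joined by short circuits. Every link not interior to a run touches an irregular cluster or lies on a long circuit. There are therefore $O(\mathfrak d+1)$ such links, and $O(\mathfrak d+1)$ runs.

At these links and at the ends, fix the indices in the matrix products and in the inner products of the $\tau_h$. Also fix the label $a$ in (S2) for each circuit not interior to a run. There are at most $\kappa^{\mathfrak d+1}$ choices. For each choice, the sum factors over runs and irregular clusters.

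A run of $t$ single bonds gives an entry of $\mathcal S^t$. A run of $t$ double bonds gives an entry of $\mathcal V^t$, times a bounded factor $n^{-1}(\omega_a\omega_{a'})^{-1/2}$. This also holds when the rows traverse the run in opposite directions, since $C_{gh}=C_{hg}^T$.

To an irregular cluster of size $u'$, apply Result 1 with the matrices $C^{ij}$. The bounded node weights are placed on loops as diagonal matrices. We have $\max(L,2)\le2u'/3$. This is clear if $L\le2$. If $L\ge3$, each leaf contains a node, and its bridge ends at a node outside all leaves. A node carries at most two bonds, so $u'\ge L+L/2$. The cluster therefore contributes at most
$$\kappa^{u'}n^{u'/3-u'/2}=\kappa^{u'}n^{-u'/6}.$$
At most $u$ bonds lie in irregular clusters, and $\mu$ is bounded below. Multiplying these estimates gives (S3).

**Step 3: counting.** Call a slot *exceptional* if it is an end slot, or if its node lies in an irregular cluster or on a long circuit. There are at most $2\mathfrak d+4$ exceptional slots. Specify their positions, whether they are free, their partners, and their images under the permutations.

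These data determine the diagram. Indeed, every other slot is fixed by the permutation of its row, and is free exactly when its left neighbor is free. If it is matched, its partner is obtained from its left neighbor's partner by crossing a bond or a link, according to which joins it to that neighbor. Thus there are at most $(\kappa\ell)^{\kappa(\mathfrak d+1)}$ diagrams of defect $\mathfrak d$. For fixed $\mathfrak d_0$, it follows that
$$\sum_{\mathfrak d\ge\mathfrak d_0}|\text{value}|\le n_*\,n^{-\mathfrak d_0/6}(\log n)^{\kappa}\mu^{2\ell}. \tag{S4}$$

**Step 4: the estimate for $Z$.** The only diagram of defect zero has all slots free and trivial permutations. Its value is $\|\mathcal S^\ell\|_F^2$. Moreover, $\mathbb E\langle Z,\mathcal S^\ell\rangle$ is the sum over diagrams with all slots free and trivial second permutation. By (S4), both this quantity and $\mathbb E\|Z\|_F^2$ equal $\|\mathcal S^\ell\|_F^2+o(\mu^{2\ell})$. The first assertion follows.

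**Step 5: the estimate for $P$.** By (S4), diagrams with $\mathfrak d\ge7$ are negligible. Suppose $\mathfrak d\le6$. If no slot is free, then $b\ge\ell-3$. Since $\rho^\ell\le n^{-2}$, these diagrams are negligible too.

Otherwise both rows have free slots, because they have equally many matched slots. Each maximal interval of free slots is bounded by two bonds that join a free node to a matched node. There are thus at least four such bonds. They contain at least four free nodes and two matched nodes, all in irregular clusters.

Hence $\mathfrak d=u=6$, each row has exactly one free interval, and each row has $2b+2$ matched slots. Given $b$, there are $O((b+1)^2)$ choices for the two intervals. They determine the exceptional slots, and so leave $O(1)$ diagrams. By (S3), the total is at most
$$\kappa\mu^{2\ell}\sum_{b\ge0}(b+1)^2\rho^b\le\kappa\mu^{2\ell}.\qquad\square$$

### Proof of Proposition 2

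The entries of $\mathcal N_h$ are bounded by $K^2$, so $\|\mathcal N\|,\|\mathcal V\|\le\kappa$. By (1), $n_a^{-1}\sum_{a_h=a}\mathcal N_h=\mathcal N+O(\iota)$. Thus, for every $r\times r$ matrix $Y$,
$$\mathcal V\big((\sqrt{\pi_a}\,Y)_a\big)=(\sqrt{\pi_a}\,\mathcal NY)_a+O\big((\iota+n^{-1})\|Y\|\big).$$
Each block of $\mathcal V^t$ has the form $\sum_jG_j\otimes G_j$. Its norm is therefore at most $\sum_j\|G_j\|_F^2=\langle I,(\mathcal V^t)_{ab}I\rangle$. With $E=(\sqrt{\pi_a}I)_a$, we obtain
$$\|\mathcal V\|^t\le K\langle E,\mathcal V^tE\rangle\le Kr\|\mathcal N\|^t+\kappa_t(\iota+n^{-1}).$$
Take $t$-th roots. Choose $t$ large, and then $\iota_0$ small. $\square$

### Proof of Theorem 2.2

Put $\mu=\|\mathcal S\|\in[\sqrt\varepsilon,\kappa]$. Choose $\rho<1$, depending only on $K,\varepsilon$, with $\mu^2-\varepsilon/2\le\rho\mu^2$. Let $Y=\tau^TM/\sqrt n$. Then $\|M\|_F,\|Y\|_F\le\kappa$ and $\|Y\|_F\ge\iota$. Below we discard finitely many events, each of probability at most $\beta/10$, and constants may depend on $\beta$.

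**Signal.** If $\iota>\iota_0$, then $\|Y\|\ge c$. Suppose $\iota\le\iota_0$. By Proposition 2, Proposition 1 applies.

Each term averaged in the first step of the algorithm has conditional mean $P$. Inclusion–exclusion also holds within the self-avoiding walks, so $P^{\rm col}=\sum_I(-1)^{|I|}P[C_I]$, where $P[C_I]$ is the walk matrix of $C_I$. Proposition 1 applies to each $C_I$ with a large constant in place of $\mu$. Hence $\mathbb E\|P^{\rm col}\|_F^2\le\kappa^\ell$. Since $(2\ell)^{2\ell}/(2\ell)!\le e^{2\ell}$, polynomially many colorings give $\mathbb E\|\hat P-P\|_F^2=o(\mu^{2\ell})$.

Define $\hat Z$ from $\hat P$ as $Z$ was defined from $P$, and note that $\|\hat Z-Z\|\le\kappa\|\hat P-P\|_F$. By Markov's inequality we may assume
$$\|\hat P\|_F\le\kappa\mu^\ell,\qquad \|\hat Z^T\mathcal S\hat Z\|\ge\mu^{2\ell+1}/2.$$
Each block $\hat Z^{ij}=\tau^T\hat P^{ij}\tau/n$ equals $\|\hat P\|_FYG$ for some $G$ with $\|G\|\le\kappa$. Consequently
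$$\max_{i,j}\|Y^T\mathcal S^{ij}Y\|\ge c, \tag{S5}$$
and again $\|Y\|\ge c$.

**Rounding.** We have $\tau^Tx/n=Y\mathbf g$. Let $d_i$ be the degree of vertex $i$. By Gaussian anticoncentration and Markov's inequality, we may assume
$$c\le\|Y\mathbf g\|\le\kappa,\qquad \|x\|^2\le\kappa n,\qquad \sum_id_i^2\le\kappa n.$$
The sums $\tilde x_i=\sum_{v_h=i}x_h$ satisfy $\sum_i\tilde x_i\sigma_i=\tau^Tx$. By Cauchy–Schwarz and Hölder,
$$\sum_i|\tilde x_i|^{4/3}\le\Big(\sum_id_i^2\Big)^{1/3}\|x\|^{4/3}\le\kappa n.$$
Truncation therefore changes $\tilde x$ by at most $\kappa n\Lambda^{-1/3}$ in $\ell^1$. By Hoeffding's inequality,
$$\Lambda\,y(s)=Y\mathbf g+O(\Lambda^{-1/3})+o_{\mathbb P}(1). \tag{S6}$$
Taking $\Lambda$ large proves the theorem. $\square$

We record a consequence for the case $\iota\le\iota_0$. Run the last two steps twice, independently, to obtain $s,s'$. For any matrix $G$, the variable $|\mathbf g^TG\mathbf g'|$ stochastically dominates $\|G\|$ times the modulus of a product of two independent standard normals. By (S5) and (S6), for suitable $\Lambda$ and $\delta$,
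$$\max_{i,j}|y(s)^T\mathcal S^{ij}y(s')|\ge\delta\quad\text{with probability at least }1-\beta. \tag{S7}$$

## B. Proofs for Section 3

### Proof of Theorem 3.3(a)

Condition on $\eta,X,\mathcal W$ and the partition, and suppose $w^*\in\mathcal W$ has score at least $1+\varepsilon$. Reserve each edge for testing, independently with probability $\gamma=\varepsilon/8$. For each $w\in\mathcal W$, define a similarity on the other edges by $C_{e1,e2}=w_e$ and $C_{e2,e1}=w_e^T$, with all other blocks zero. Compute the two outputs $s,s'$ for each $w$.

For $w^*$, the law of large numbers gives, in probability,
$$\mathcal S=(1-\gamma)\mathcal O(w^*,\eta)+o(1),\qquad \mathcal N=(1-\gamma)\mathcal O(w^*,w^*)+o(1),\qquad \iota=o(1).$$
The last statement uses balance. Therefore
$$\|\mathcal S\|^2-\|\mathcal N\|\ge2\|\mathcal S\|-1-\|\mathcal N\|\ge\varepsilon/2,$$
and (S7) holds for $w^*$, with failure probability $\beta/2$.

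Let $\bar s,\bar s'$ be the outputs minus their averages. Select the $w$ that maximizes the norm of
$$B(w)=\frac1n\sum_{e\text{ reserved}}\big(w_e\,\bar s_{v_{e1}}\bar s'_{v_{e2}}+w_e^T\,\bar s_{v_{e2}}\bar s'_{v_{e1}}\big),$$
and return its $s$. Given the split and all outputs, the summands are independent and bounded. The $(i,j)$ entry has conditional mean $y(s)^T\mathcal O_{\rm res}^{ij}y(s')$, where $\mathcal O_{\rm res}$ is $\mathcal O(w,\eta)$ summed over reserved edges only.

For every $w$, the mean has norm at most $\kappa\operatorname{ov}(s)$. For $w^*$, it has norm at least a constant $c_1>0$, by (S7) and $\mathcal O_{\rm res}=\gamma\mathcal S/(1-\gamma)+o(1)$. If $c$ is small, Hoeffding's inequality and a union bound place every $B(w)$ within $c_1/4$ of its mean, with probability $1-o(1)$. The selected output then has $\operatorname{ov}(s)\ge c_1/(2\kappa)$. $\square$

### Two lemmas for the lower bounds

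For two independent partitions, put $R=n^{-1}\sum_i\sigma_i\sigma_i'^T$. In the model of Section 3, let $\xi=\sqrt n\,R$. In that of Section 4.1, let $\xi=(\sqrt n\,R,\sqrt p\,O)$, where $O=U^TU'$ for an independent copy $U'$. Norms of $\xi$ are Frobenius norms.

**Lemma B.1.** *We have $\mathbb Ee^{c\|\xi\|^2}\le\kappa$. For each $\varepsilon>0$, there is $\delta>0$ with*
$$\mathbb E\big[e^{(1-\varepsilon)\|\xi\|^2/2};\ \|\xi\|\le\delta\sqrt n\big]\le\kappa.$$

*Proof.* The table $(|V_a\cap V_b'|/n)_{a,b}$ has $\chi^2$-divergence $\|R\|_F^2$ from $\pi\otimes\pi$. Its relative entropy $I(R)$ satisfies $I(R)\ge c\|R\|_F^2$, and $I(R)=\frac12\|R\|_F^2+O(\|R\|_F^3)$ near zero. By Stirling's formula, the table has probability at most $n^\kappa e^{-nI(R)}$. For small $R$, the prefactor improves to $\kappa n^{-r^2/2}$. The tables lie in an $r^2$-dimensional lattice of mesh $1/n$, and summing proves both claims for $\sqrt nR$.

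The independent matrix $O$ is a corner of a Haar orthogonal matrix. Its density is proportional to $\det(I-O^TO)^{(p-2r'-1)/2}$ on $\|O\|\le1$, and so is at most $\kappa p^{r'^2/2}e^{-p\|O\|_F^2/2}$. Integrating completes the proof. $\square$

In both models there is a hidden variable $\Omega$, consisting of the partition together with $\eta$ or $U$. Given $(X_0,\Omega)$, the records are independent, with densities $1+L_e$ relative to $\mathbb Q$. Let primes refer to a conditionally independent copy of $\Omega$ given $X_0$. Put $\Delta_e=\mathbb E_{\mathbb Q}L_eL_e'$, integrating over the record only.

**Lemma B.2.** *Let $\mathcal E$ be determined by $(X_0,\Omega)$, and suppose $|\Delta_e|\le\kappa\|\xi\|^2/n$. For each $\varepsilon\in(0,1)$, there are $\kappa_0,c>0$ with the following property. If $1\le D\le cn$ and*
$$\Big|\sum_e\Delta_e\Big|\le\frac{1-\varepsilon}2\|\xi\|^2+\frac{\kappa\|\xi\|^3}{\sqrt n} \tag{S8}$$
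*holds on $\mathcal E\cap\mathcal E'$ outside an event of probability $e^{-\kappa_0D}$, then degree $D$ fails on $\mathcal E$.*

*Proof.* The projection of $\prod_e(1+L_e)$ onto degree $D$ is $\sum_{|S|\le D}\prod_{e\in S}L_e$. Also,
$$\sum_{i,j}(\sigma_i^T\sigma_j)(\sigma_i'^T\sigma_j')=n^2\|R\|_F^2\le n\|\xi\|^2.$$
Let $\mathsf e_t$ be the elementary symmetric polynomials in the $\Delta_e$. By Cauchy–Schwarz in $L^2(\mathbb Q)$, both inequalities in (4) follow from
$$\mathbb E\Big[\mathbf 1_{\mathcal E\cap\mathcal E'}(1+\|\xi\|^2)\Big|\sum_{t\le D}\mathsf e_t\Big|\Big]\le\kappa. \tag{S9}$$

For real $x$, we have $|1+zx|\le\exp(x\operatorname{Re}z+|z|^2x^2/2)$. Cauchy's estimate for $\prod_e(1+z\Delta_e)$ on $|z|=1+\varepsilon$ therefore gives
$$\sum_t|\mathsf e_t|\le\kappa\exp\Big((1+\varepsilon)\Big|\sum_e\Delta_e\Big|+2\sum_e\Delta_e^2\Big).$$
If (S8) holds and $\|\xi\|\le\delta\sqrt n$ with $\delta$ small, the exponent is at most $(1-\varepsilon^2/2)\|\xi\|^2/2$. By Lemma B.1, this region contributes at most $\kappa$ to (S9).

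The rest of $\mathcal E\cap\mathcal E'$ has probability at most $e^{-\kappa_0D}+\kappa e^{-c'n}$. For any fixed $c''>0$, we always have
$$\sum_{t\le D}|\mathsf e_t|\le\sum_{t\le D}\frac{(\kappa\|\xi\|^2)^t}{t!}\le\kappa^De^{c''\|\xi\|^2}.$$
By Cauchy–Schwarz and Lemma B.1, the remaining contribution is at most $\kappa^D(e^{-\kappa_0D}+\kappa e^{-c'n})^{1/2}$. This is bounded when $\kappa_0$ is large and $c$ is small. $\square$

### Proof of Theorem 3.3(b)

We remove from the posterior all positions that often have a large overlap with another position. Low-degree statistics will fail on what remains, and the list will decode what was removed.

**Pruning.** Let $\nu$ be the law of $\eta$ given $X$. All overlaps have norm at most $K$, and this norm is symmetric in the two arguments. Put $\gamma=\varepsilon/8$ and $t_0=\lceil K/\gamma\rceil$. Choose boundedly many levels
$$K=q_0>q_1>\dots>q_J=1-\varepsilon/2$$
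with gaps at most $\gamma$. Divide the ball of possible overlaps into $\kappa_1$ cells of diameter at most $\gamma$. Set $\delta_J=e^{-\kappa_0D}$, with $\kappa_0$ from Lemma B.2 for $\varepsilon/2$, and set $\delta_{j-1}=\delta_j/(\kappa_1(t_0+1))$. Define $G_0=\mathcal L^m$ and
$$G_j=\Big\{\eta\in G_{j-1}:\ \nu\{\eta'\in G_{j-1}:\|\mathcal O(\eta',\eta)\|>q_j\}\le\delta_j\Big\}.$$
Let $\mathcal E=\{\eta\in G_J\}$.

**Failure on $\mathcal E$.** Here $L_e(i,j)=\sigma_i^T\eta_e\sigma_j$. Hence
$$\Delta_e=\langle R,(\eta_e\otimes\eta_e')R\rangle,\qquad \sum_e\Delta_e=\tfrac12\langle\xi,\mathcal O(\eta,\eta')\xi\rangle.$$
By the definition of $G_J$, the probability that $\eta,\eta'\in G_J$ and $\|\mathcal O(\eta,\eta')\|>q_J$ is at most $\delta_J$. Lemma B.2 applies.

**The list.** Draw $t_0$ batches, each of $\lceil(D+\log t_0)/\delta_0\rceil$ independent samples from $\nu$. Let $\mathcal W_D$ consist of all averages of one sample from each batch. Its size is at most $e^{\kappa D}$.

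Condition on $X$ and $\eta$, and suppose $\eta\in G_{j-1}\setminus G_j$. By the pigeonhole principle, there is $B\subseteq G_{j-1}$ with $\nu(B)\ge(t_0+1)\delta_{j-1}$, on which the overlaps with $\eta$ lie in one cell and have norm greater than $q_j$. For each $\eta'\in B$, the members of $B$ whose overlap with $\eta'$ has norm greater than $q_{j-1}$ have mass at most $\delta_{j-1}$. For $j\ge2$ this holds because $\eta'\in G_{j-1}$. For $j=1$ there are no such members.

From successive batches, choose a sample in $B$ whose overlaps with all earlier choices have norm at most $q_{j-1}$. At each stage the admissible set has mass at least $\delta_0$. All $t_0$ choices therefore succeed with probability at least $1-e^{-D}$. By bilinearity, their average $w\in\mathcal W_D$ satisfies
$$\|\mathcal O(w,\eta)\|\ge q_j-\gamma,\qquad \|\mathcal O(w,w)\|\le q_{j-1}+K/t_0\le q_j+2\gamma.$$
Thus $\operatorname{sc}(w)\ge q_j-4\gamma\ge1-\varepsilon$. We conclude that $\mathbb P(\mathcal E^c,\ \operatorname{sc}(\mathcal W_D)<1-\varepsilon)\le e^{-D}$. $\square$

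## C. Proofs for Section 4

**Result 2** (a special case of [18]). *Let $X$ be $m\times p$ with independent $N(0,I+\Gamma)$ columns, where $\Gamma\succeq0$ has bounded rank and norm, and $m/p\to\alpha$. Let $W=XX^T/p$. For deterministic unit vectors $y,y'$ and fixed nonreal $z$ of large modulus,*
$$y^T(z-W)^{-1}y'-z^{-1}y^T\big(I+\underline m(I+\Gamma)\big)^{-1}y'\to0$$
*in probability. Here $\underline m\sim-1/z$ solves $z=-1/\underline m+\alpha/(1+\underline m)$.*

### Proof of Theorem 4.1

**(a)** Condition on the labels. Let $\Phi$ have rows $\phi_e^T$, and put $\Gamma=\Phi\Phi^T/p$. Write $U=\tilde U(\tilde U^T\tilde U)^{-1/2}$, where $\tilde U$ has independent $N(0,1/p)$ entries. Replacing $U$ by $\tilde U$ changes $W$ by $o(1)$ in norm, so Result 2 applies. Also $\|W\|\le\kappa$ with probability $1-o(1)$. All limits below are in probability.

For small $t$, the recurrence gives
$$\sum_{j\ge0}Q_j(x)t^j=\frac{1+\alpha t}{(1+t)(1+\alpha t)-tx}.$$
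Take $z=(1+t)(1+\alpha t)/t$, for which $\underline m=-t/(1+t)$. Result 2 says that $\sum_jt^j\,y^TQ_j(W)y'-y^T(I-t\Gamma)^{-1}y'\to0$. Cauchy's formula on a small circle and bounded convergence give
$$y^T\big(Q_j(W)-\Gamma^j\big)y'\to0. \tag{S10}$$
This holds along every sequence of coordinate vectors, and $(\Gamma^j)_{ee}=O(1/m)$ for $j\ge1$. Hence $\sum_eQ_j(W)_{ee}^2=o(m)$.

Let $\Psi$ have rows $(\tau_{e1}+\tau_{e2})^T$. The Marchenko–Pastur theorem, (S10) and the law of large numbers give, for $i,j\ge1$,
$$\frac1m\operatorname{tr}Q_i(W)Q_j(W)\to\alpha^j\mathbf 1\{i=j\},\qquad \frac1m\Psi^TQ_j(W)\Psi\to4\alpha^jH_j.$$
The diagonal entries are negligible in both sums. Thus the similarity (5) has bounded norm, and $\mathcal S,\mathcal N\to\mathcal K_J$. Choose $J$ with $\|\mathcal K_J\|>1$, and apply Theorem 2.2 conditionally on the labels and $X$.

**(b)** Integrating over one record shows that all $\Delta_e$ equal $\Delta$, where
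$$1+\Delta=\mathbb E\big[(1+\tau_{e1}^TR\tau_{e1}')(1+\tau_{e2}^TR\tau_{e2}')\exp(\phi_e^TO\phi_e')\big]. \tag{S11}$$
The expectation is over two independent label pairs. The linear terms vanish, and $R,O$ are bounded. Taylor expansion gives $|\Delta|\le\kappa\|\xi\|^2/n$ and
$$m\Delta=\tfrac12\langle\xi,(\mathcal M+o(1))\xi\rangle+O(\|\xi\|^3/\sqrt n),\qquad \mathcal M=\begin{pmatrix}d\,T\otimes T&\sqrt{2d\alpha}\,H\otimes H\\ \sqrt{2d\alpha}\,H^T\otimes H^T&\alpha\,\Sigma\otimes\Sigma\end{pmatrix}.$$
The lower right block of $I-\mathcal M$ is positive definite, and its Schur complement is $I-\lim_J\mathcal K_J\succ0$. Hence $\lambda_{\max}(\mathcal M)<1$.

Each $\operatorname{tr}\mathcal M^j$ is a nonnegative combination of terms $\operatorname{tr}(G\otimes G)=(\operatorname{tr}G)^2$. Taking large odd $j$ shows that $\|\mathcal M\|=\lambda_{\max}(\mathcal M)$. Thus (S8) always holds, and Lemma B.2 applies.

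Finally, if $H$ does not vanish on the top eigenspace of $\Sigma$, there is a unit vector $y$ with $y^TH_jy\ge c\|\Sigma\|^j$ for all $j$. Testing $\mathcal K_J$ on $y\otimes y$ gives $\chi=\infty$ whenever $\alpha\|\Sigma\|^2\ge1$. $\square$

### Proof of Corollary 1

Here $\Sigma=2\theta(1+\lambda)$ and $H^2=\theta(1+\lambda)^2$, and the formula for $\chi$ is a geometric series. Put $b=(1+\lambda)^2/4$ and $t=4\theta O$. Then (S11) becomes
$$\Delta=\lambda^2R^2+b\big[(1+R^2)(\cosh t-1)+2R\sinh t\big].$$
For $|t|\le1$, this exceeds its quadratic part by at most $b(R^2t^2+t^4/4)$.

If $\chi<1$, then $\gamma<1$ and $2db\gamma<1$. For large $n$, these imply $mb\theta^2\le p/16$ and $mb\theta\le\sqrt{np}/8$. So, for some $\varepsilon>0$,
$$m\Delta-\tfrac{1-\varepsilon}2\|\xi\|^2\le2\theta\sqrt{np}\,R^2O^2+4\theta^2pO^4\le\frac{nR^4}{12}+16\theta^2pO^4.$$
We have $I(R)\ge R^2/2+R^4/12$, and the density of $O$ is at most $\kappa\sqrt p\,e^{-p(O^2/2+O^4/4)}$. Since $16\theta^2\le1/4$, the region $\|\xi\|>\delta\sqrt n$ contributes at most $n^\kappa e^{-cn}$ to $\mathbb E(1+\|\xi\|^2)e^{m\Delta}$. For small $\delta$, Lemma B.1 bounds the rest.

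As $0\le\sum_{j\le m}\mathsf e_j=(1+\Delta)^m\le e^{m\Delta}$, inequality (S9) holds with $D=m$. Every statistic has degree at most $m$. Taking $f_{ij}=s_is_j$ in (4) gives $\mathbb E\operatorname{ov}(s)^2\le\kappa/\sqrt n$. $\square$

### Proof of Theorem 4.2

Write $F=F_\lambda$ and $Y=\eta u^T$, and put
$$g(q)=\frac{\alpha\theta q}{1+\alpha\theta q},\qquad \mathcal F(q)=F(\theta g(q)).$$
Let $\operatorname{mmse}(Y\mid\cdot)$ denote the least expected squared Frobenius error.

**Result 3.** *(i)* ([19, Proposition 2]) *For all but countably many $\theta$, $m^{-1}\operatorname{mmse}(Y\mid X)\to1-qg(q)$ for some fixed point $q$ of $\mathcal F$.*

*(ii)* ([20] for $\lambda\ne0$; [21, Section 4] for $\lambda=0$ and $\alpha\theta^2>1$) *In these cases, a fixed number $t\ge1$ of approximate message passing steps gives, in polynomial time, $w\in[-1,1]^m$ and a unit vector $\hat u$ with*
$$|\langle w,\eta\rangle|/m\to q_t,\qquad \|w\|^2/m\to q_t,\qquad \langle\hat u,u\rangle^2\to g(q_t)$$
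*in probability, where $q_1>0$ and $q_{t+1}=\mathcal F(q_t)$.*

**The fixed point.** Let $\tanh h=\lambda$. In the scalar channel, $1-F$ is the expected posterior variance, and $F'$ is its expected square [23]. A change of measure gives
$$1-F(t)+tF'(t)=\frac{e^{-t/2}}{\cosh h}\,\mathbb E\big[(\operatorname{sech}+t\operatorname{sech}^3)(h+\sqrt t\,z)\big].$$
The function $\operatorname{sech}+t\operatorname{sech}^3$ is even and unimodal, so the right side is largest at $h=0$. There it is at most $1$, because $F_0$ is concave [22, Lemma 6.1] and $F_0(0)=0$. Hence $F(t)/t$ is nonincreasing, and $\mathcal F(q)/q$ is strictly decreasing.

Let $q_*$ be the largest fixed point of the increasing map $\mathcal F$. Its iterates converge to $q_*$ from every positive start. Since $\Upsilon=d\mathcal F(1/d)$, the numbers $\Upsilon-1$ and $dq_*-1$ have the same sign. Also, $q_*$ is nondecreasing and right-continuous in $\theta$. It vanishes exactly when $\lambda=0$ and $\alpha\theta^2\le1$.

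**(a)** The score of the vector in Result 3(ii) tends to $dq_t$, which exceeds $1$ for large $t$. Apply Theorem 3.3(a) to this one-element list.

**(b)** We may assume $D\to\infty$. Put $q(w)=\langle w,\eta\rangle^2/(m\|w\|^2)$, with $q(0)=0$, so that $\operatorname{sc}(w)\le(2m/n)q(w)$. By Theorem 3.3(b), it suffices to show that every list of size $e^{o(n)}$ satisfies
$$\hat q:=\max_{w\in\mathcal W}q(w)\le q_*+o_{\mathbb P}(1). \tag{S12}$$
Data with smaller $\theta$ can be simulated by adding noise. The case $q_*=0$ therefore follows from the other case by letting $\theta$ decrease to $\alpha^{-1/2}$.

Assume $q_*>0$. Use Result 3(ii) with $t$ growing slowly, and add its output to the list. Then $\hat q\ge q_*-o_{\mathbb P}(1)$, and it remains to prove $\limsup\mathbb E\hat q\le q_*$. Regard the randomness of the list as part of $X$.

Let $\mathcal J$ record the index of the best $w$, together with $\langle w,\eta\rangle\langle\hat u,u\rangle/(\sqrt m\|w\|)$ rounded to $n^{-1}\mathbb Z\cap[-2,2]$. Its entropy is $o(n)$. From $X$ and $\mathcal J$ we can approximate the projection of $Y$ onto $w\hat u^T$, so
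$$m^{-1}\operatorname{mmse}(Y\mid X,\mathcal J)\le1-g(q_*)\,\mathbb E\hat q+o(1). \tag{S13}$$

For fixed $\epsilon>0$, let $X'$ be $\sqrt\epsilon\,Y$ plus independent standard Gaussian noise. The I-MMSE identity (see [23]) and the chain rule give
$$\frac\epsilon2\operatorname{mmse}(Y\mid X,X')\le I(Y;X'\mid X)\le o(n)+I(Y;X'\mid X,\mathcal J)\le o(n)+\frac\epsilon2\operatorname{mmse}(Y\mid X,\mathcal J).$$
Observing $(X,X')$ is equivalent to observing the model at $\theta+\epsilon$. Apply Result 3(i), and let $\epsilon\downarrow0$ through admissible values. By right-continuity,
$$\liminf m^{-1}\operatorname{mmse}(Y\mid X,\mathcal J)\ge1-q_*g(q_*).$$
Together with (S13), this proves (S12).

**(c)** Concavity and $F_0'(0)=1$ give $F_0(t)\le t$, so $\Upsilon<\alpha\theta^2\le1$. For $s\in\{\pm1\}^n$, put
$$b(s)=\frac1m\sum_e\eta_es_{v_{e1}}s_{v_{e2}},\qquad f(s)=\Big\|\frac1m\sum_es_{v_{e1}}s_{v_{e2}}x_e\Big\|^2.$$
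Given the partition, the summands of $b(s)$ are independent with mean $\operatorname{ov}(s)^2$. Given the graph, the noise in the vector defining $f(s)$ is $N(0,I_p/m)$. Apply Hoeffding's inequality, Gaussian and $\chi^2$ tail bounds, and a union bound over the $2^n$ vectors. For $d\ge1$, with probability $1-o(1)$, every $s$ satisfies
$$b(s)=\operatorname{ov}(s)^2+O(d^{-1/2}),\qquad f(s)=\theta\,b(s)^2+1/\alpha+O(d^{-1/2}),$$
with constants depending only on $\alpha,\theta$. Since $b(\sigma)=1$, every maximizer of $f$ has $\operatorname{ov}(s)\ge1-O(d^{-1/2})$. $\square$
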